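# A Sharp Diameter Threshold for Keeping Gaps Open with Control Barrier Functions on a Unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) that follow a robot's shape are meant to admit passages that a bounding disc would block. Usevitch and Sahleen recently gave arbitrarily tight smooth functions of this kind, which ensure safety as long as their quadratic program is feasible. This paper determines when feasibility is possible for a kinematic unicycle with a convex body, assuming that the safe set contains all poses far from the obstacles. Suppose that finitely many continuously differentiable functions of the pose keep open a gap no wider than the body's *diameter*. Then their constraints are infeasible arbitrarily close to the safe set. If the functions are regular, an arbitrarily slow translation of the obstacles makes them infeasible at a safe pose. The same threshold holds for locally bounded memoryless feedback under arbitrarily small drift and measurement error. It is sharp for every pair of convex obstacles. For centrally symmetric bodies, the bounding disc therefore has optimal worst-case conservatism. With one auxiliary angle and a known drift of size at most $v$, the threshold falls to the body's *width* plus $O(v)$, and the linear order cannot be improved in general.

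## I. Introduction

A control barrier function turns a safety requirement into an affine constraint on the input, which a quadratic program (QP) then enforces [2]. The simplest such function for collision avoidance treats the robot as a disc. An elongated robot is then kept out of many passages through which it fits.

Several constructions use the true shape instead. They include dual formulations for polytopes [3], distances between strictly or strongly convex bodies [4], [5], closed-form smoothings [6], and exact signed distances [7]. Usevitch and Sahleen [1] replace each set by a log-sum-exp overapproximation. This yields differentiable, arbitrarily tight functions for moving sets, which they demonstrate on polygonal unicycles. Their safety theorem [1, Thm. 3] assumes a controller that satisfies the constraints. It leaves open whether tightness and feasibility are compatible.

The closest earlier results are the obstructions of Kvalheim and Koditschek [8] and of de Sa and Ames [9]. For a unicycle, they rule out strict invariance, or a strict CBF, for a *given* compact safe set with nonzero Euler characteristic. They do not say what a designer who may *choose* the safe set has to give up. Deleting a small ball from a three-dimensional set raises its Euler characteristic by one, so a negative value can be brought to zero without closing any passage. Singh et al. [10] show that their particular robust controller closes some physically open gaps. We know of no earlier bound on gap size that holds for all choices of barrier functions.

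We prove such a bound for a planar unicycle with a convex body of diameter $D$ and width $W$. Throughout, all poses far from the obstacles are required to be safe. The contributions are the following.

- Every finite family of $C^1$ barrier functions of the pose that keeps open a gap of size at most $D$ has a safe pose where no input increases all active functions (Theorem 1). For the functions of [1], arbitrarily slow obstacles make the QP infeasible there (Corollary 1). Memoryless feedback obeys the same bound under small noise, even if it is discontinuous (Theorem 2).
- The bound is sharp. If all gaps exceed $D$, arbitrarily tight distance functions of the type used in [1] remain feasible under small drift (Theorem 3). For centrally symmetric bodies, the optimal worst-case conservatism is exactly $(D-W)/2$, that of the bounding disc (Corollary 2).
- With one extra parameter in the ego set and a known drift of size at most $v$, gaps of size $W+O(v)$ can be crossed with bounded inputs (Theorem 4). An example shows that a margin linear in $v$ is necessary.

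The lower bounds combine a linking-number argument with the classical fact that a closed orientable surface nowhere tangent to a plane field is a torus (see, e.g., [11]). The use of measurement error against discontinuous feedback follows [12], [13]. Theorem 4 is a quantitative application of the transverse functions of Morin and Samson [14], which Pazderski [15] has used for navigation among static obstacles.

Section II fixes the model, and Section III proves the results. Section IV treats a rectangle in a corridor, and Section V concludes. The lemmas are proved in the Appendix.

## II. Notation and Problem Formulation

Poses are written $\lambda=(x,\theta)\in M=\mathbb R^2\times S^1$, where $S^1=\mathbb R/2\pi\mathbb Z$. We use the flat metric and the addition of $M$. Rotation by $\theta$ is $Q_\theta$, and $\mathbb D$ is the closed unit disc.

We use Gordan's theorem: given finitely many row vectors $a_i$, either some $u$ has $a_iu>0$ for all $i$, or a convex combination of the $a_i$ vanishes.

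### A. Problem Formulation

Poses are measured in a frame attached to the obstacles and obey

$$
\dot\lambda=g(\lambda)u+d,\qquad g(\lambda)=\begin{bmatrix}\cos\theta&0\\ \sin\theta&0\\0&1\end{bmatrix}. \tag{1}
$$

The *drift* $d\in\mathbb R^3$ represents a rigid motion of the scene, or slip. For example, obstacles translating with velocity $w$ give $d=(-w,0)$. We write $L_gh=\nabla h^\top g$. The lower bounds allow every $u\in\mathbb R^2$, so they also hold under input constraints.

**Assumption 1.** The robot occupies $x+Q_\theta B$, where $B\subset\mathbb R^2$ is compact and convex, has nonempty interior, and contains the origin. The obstacles $O_1,\dots,O_J$ are nonempty, compact, convex and pairwise disjoint.

Let $D$ be the diameter of $B$ and $W$ its minimum width. The *gap* between two obstacles is $G_{ij}=\operatorname{dist}(O_i,O_j)$. The *clearance* $\Delta(\lambda)$ is the distance from the robot to $O=\bigcup_jO_j$. The colliding poses form the compact set $X=\{\Delta=0\}$.

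Fix $\rho$ such that no pose with $|x|\ge\rho$ collides, and call a pose *far* if $|x|>\rho$. The lower bounds hold for every such $\rho$. The constructions take $\rho$ sufficiently large.

Consider a continuous collision-free path of poses with both ends far. Close its plane curve $x(\cdot)$ by an arc in $\{|x|>\rho\}$. The path *crosses the gap* between $O_i$ and $O_j$ if this closed curve has different winding numbers about the two obstacles. The choice of arc is irrelevant.

**Note 1.** If $J=2$, an open strip of width $G=G_{12}$ separates the obstacles. Fix a heading at which the body's extent across the strip is $w<G$. Sliding the body along the middle of the strip crosses the gap with clearance at least $(G-w)/2$. Every heading has $w\le D$, and some heading has $w=W$.

We also treat rooms, which may have only one entrance. A point $c\in\mathbb R^2$ is *fenced* if some closed polygon, with vertices in $O$ and edges of length at most $D$, has nonzero winding number about $c$.

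**Definition 1.** A collision-free path starting at a far pose is *narrow* if either

1. it crosses a gap with $G_{ij}\le D$, or
2. it contains a full turn on the spot, $\{c\}\times S^1$, at a fenced point $c$.

**Definition 2.** A *barrier family* consists of $C^1$ functions $h_1,\dots,h_m:M\to\mathbb R$ whose *safe set* $C=\{h_i\ge0\ \forall i\}$ contains all far poses and is disjoint from $X$. A function is *active* where it vanishes. The family is *regular* if at no pose of $C$ does a convex combination of the active gradients vanish. Its *conservatism* is $\sup\{\Delta(\lambda):\lambda\notin C\}$.

The number and form of the functions are unrestricted. The associated QP has the constraints

$$
L_gh_i(\lambda)\,u+\nabla h_i(\lambda)^\top d\ \ge\ -\alpha_i(h_i(\lambda)),\qquad i=1,\dots,m, \tag{2}
$$

where each $\alpha_i:\mathbb R\to\mathbb R$ is continuous and strictly increasing, with $\alpha_i(0)=0$.

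**Definition 3.** A pose $p\in C$ is *dead* if $\sum_i\mu_iL_gh_i(p)=0$ for some probability vector $\mu$ supported on the functions active at $p$.

By Gordan's theorem, this says that no input strictly increases all active functions when $d=0$. In the absence of dead poses, the QP tolerates drift.

**Lemma 1.** *Suppose a barrier family has no dead pose. Then there are $v,\gamma>0$ and a neighborhood of $C\cap\{|x|\le\rho\}$ with the following property. At each pose of the neighborhood, a single input with $|u|\le1$ satisfies (2) for all $|d|\le v$, with $\alpha_i(s)=\gamma s$.*

**Problem 1.** Determine which gaps can be crossed within the safe set of a barrier family that has no dead pose.

## III. Main Results

### A. Steerable Sets and Separating Tori

Both lower bounds reduce to one property of open sets, which requires no smoothness of the boundary.

**Definition 4.** An open set $\Omega\subset M$ is *steerable* if every $p\in\partial\Omega$ has an input $u\in\mathbb R^2$ and a number $r>0$ such that

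$$
\lambda+t\xi\in\Omega\quad\text{whenever}\quad \lambda\in\Omega,\ \ |\lambda-p|<r,\ \ |\xi-g(p)u|<r,\ \ 0<t<r. \tag{3}
$$

**Lemma 2.** *Let $\Omega$ be steerable with nonempty compact complement $Z$, and let $\Gamma\subset\Omega$ be closed in $M$. Then there is a smooth compactly supported $f:M\to\mathbb R$ with a regular value $c_0>0$ such that $f>c_0$ on $Z$, $f=0$ on $\Gamma$, and every component of $f^{-1}(c_0)$ is a torus.*

A region of the three-sphere bounded by a torus has only one independent loop in homology. For a region enclosing an obstacle, that loop is already accounted for by the circle of headings. No independent loop remains to surround a passage. The next lemma makes this precise.

**Lemma 3.** *Let $\Omega$ be a connected steerable set that contains all far poses and is disjoint from $X$. Then $\Omega$ contains no narrow path.*

### B. Lower Bound for Barrier Functions

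**Theorem 1.** *Under Assumption 1, suppose that the safe set of a barrier family contains a narrow path. Then the component of $C$ containing the far poses has a dead pose $p$ such that, for every choice of the $\alpha_i$:*

*(a) The constraints (2) with $d=0$ are infeasible at poses arbitrarily close to $p$.*

*(b) If the family is regular, then (2) is infeasible at $p$ itself when the obstacles translate in a suitable direction at any positive speed.*

*Proof.* For $\eta>0$, let $\Omega_\eta$ be the component of $\{\min_ih_i>-\eta\}$ that contains $\{|x|\ge\rho\}$. It contains the narrow path. Since $\min_ih_i<0$ on the compact set $X$, it is disjoint from $X$ for small $\eta$.

By Lemma 3, condition (3) then fails, for all $u$ and $r$, at some $p_\eta\in\partial\Omega_\eta$. At this point $\min_ih_i=-\eta$. Let $I_\eta$ be the set of indices attaining the minimum.

Suppose that some $u$ had $L_gh_i(p_\eta)u>0$ for all $i\in I_\eta$. For small $r$, these functions would increase along every segment in (3), and the others would stay above $-\eta$. The segments would remain in $\Omega_\eta$, contrary to the choice of $p_\eta$. Gordan's theorem therefore gives a probability vector $\mu^\eta$ supported on $I_\eta$ with

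$$
\sum_i\mu_i^\eta L_gh_i(p_\eta)=0. \tag{4}
$$

Along a sequence $\eta\to0$ we have $(p_\eta,\mu^\eta)\to(p,\mu)$ by compactness. Then $p\in C$, and $\mu_i>0$ implies $h_i(p)=0$. By (4), $p$ is dead.

To locate $p$, consider the compact sets $\overline{\Omega_\eta}\cap\{|x|\le\rho\}$. Each is connected, being a radial retract of $\overline{\Omega_\eta}$, and they are nested. Their intersection is thus a connected subset of $C$. It contains both $p$ and $\{|x|=\rho\}$, so $p$ lies in the stated component.

For (a), sum the constraints at $p_\eta$ with weights $\mu^\eta$. This gives $0\ge-\sum_i\mu^\eta_i\alpha_i(-\eta)>0$, which is impossible.

For (b), let $n=\sum_i\mu_i\nabla h_i(p)$. By regularity $n\neq0$. Since $n^\top g(p)=0$, it is a multiple of $(-\sin\theta,\cos\theta,0)$. For any $s>0$, the drift $d=-sn$ is therefore a translation along the wheel axle. The weighted sum of (2) at $p$ reads $-s|n|^2\ge0$, which is impossible. ∎

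Part (b) allows the controller to know the obstacle velocity exactly. For the functions of [1], regularity need not be checked, because each obstacle has its own velocity there. We use the following standard formulas.

**Lemma 4.** *Let $B^+$ be compact and strictly convex, and let $O^+$ be compact and convex. Put $r(\lambda)=\operatorname{dist}(x+Q_\theta B^+,O^+)$ and $h=r^2/2-R$. Then $h$ is $C^1$. Where $r>0$, let $z\in B^+$ be the nearest point and $n$ the unit direction from it to $O^+$, both in the body frame. Then $z$ is the unique maximizer of $n^\top z$ on $B^+$, and*

$$
\nabla_xh=-rQ_\theta n,\qquad L_gh=-r\,(n_1,\ z_1n_2-z_2n_1). \tag{5}
$$

For a rigid robot, the functions $h_j=d_\epsilon^+-R$ of [1] have this form, with $R>0$ and with the log-sum-exp sets as $B^+$ and $O_j^+$.

**Corollary 1.** *Suppose that the log-sum-exp sets of [1] contain the true sets, and that the resulting safe set contains all far poses and a narrow path. Then there are a safe pose and arbitrarily small translational obstacle velocities for which the QP in [1, Alg. 1] is infeasible.*

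*Proof.* Take the dead pose $p$ and weights $\mu$ from Theorem 1. Let obstacle $j$ translate with velocity $s\nabla_xh_j(p)$, where $s>0$. For an active $j$, this contributes $-s|\nabla_xh_j(p)|^2=-2Rs$ to $\dot h_j$. The weighted sum of the constraints is $-2Rs\ge0$, which is false. ∎

**Remark 1.** The containment hypothesis is the subject of [1, Lemma 3]. It holds if the level $\log(q)/\epsilon$ there is replaced by $\log(q+1)/\epsilon$. As printed, the set omits the vertices of a triangle. With this correction, Note 1 shows that Corollary 1 applies to any two obstacles with $W<G\le D$, once $\epsilon$ is large and $R$ is small. This does not contradict the conditional safety theorem of [1]. It shows that its feasibility hypothesis cannot be guaranteed throughout the safe set.

### C. Lower Bound for Memoryless Feedback

A controller might be able to avoid dead poses, or it might use nonsmooth barrier functions. We show that neither helps if the input depends only on the current pose.

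Let $k:M\to\mathbb R^2$ be locally bounded. A *$v$-trajectory* is an absolutely continuous curve on a compact time interval that starts at a far pose and satisfies

$$
\dot\lambda=g(\lambda)\,k(\lambda+e)+d\quad\text{a.e.}
$$

for measurable signals with $\sup|e|<v$ and $\sup|d|<v$. The feedback is *$v$-safe* if no $v$-trajectory meets $X$.

**Theorem 2.** *Under Assumption 1, let $v>0$ and let $k$ be locally bounded and $v$-safe. Then no $v$-trajectory is narrow. If $k$ is continuous, the same holds with $e\equiv0$ imposed in the definitions.*

*Proof.* Let $\Omega$ be the set of endpoints of $v$-trajectories, including those of duration zero. It is connected, contains all far poses and all $v$-trajectories, and misses $X$. By Lemma 3, it suffices to show that $\Omega$ is open and steerable.

The far poses form an open set. Given a $v$-trajectory on $[0,T]$ with $T>0$, and $\kappa\in\mathbb R^3$, put

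$$
\lambda'=\lambda+(t/T)\kappa,\qquad e'=e-(t/T)\kappa .
$$

The input $u=k(\lambda+e)$ is bounded and unchanged. The new drift is

$$
d'=d+\kappa/T+(g(\lambda)-g(\lambda'))u .
$$

For all small $\kappa$, both noise bounds still hold. Hence $\Omega$ is open.

Now let $p\in\partial\Omega$ and take $u=k(p)$. Along a segment $\lambda(t)=\lambda+t\xi$ as in (3), put

$$
e(t)=p-\lambda(t),\qquad d(t)=\xi-g(\lambda(t))u .
$$

For small $r$, both have norm at most $v/2$. The segment can thus be appended to a $v$-trajectory ending at $\lambda$, which proves (3).

If $k$ is continuous, keep $e\equiv0$ in both steps. In the first, use $d'=d+\kappa/T+g(\lambda)k(\lambda)-g(\lambda')k(\lambda')$. In the second, use $d(t)=\xi-g(\lambda(t))k(\lambda(t))$. The bounds follow from uniform continuity on compact sets. ∎

Thus, if a memoryless feedback drives the robot through one narrow gap, arbitrarily small noise drives it from some far pose into a collision.

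### D. Sharpness of the Threshold

**Theorem 3.** *Under Assumption 1, suppose that $G_{ij}>D$ for all $i\ne j$, and let $\delta>0$. There are a strictly convex $B^+\supset B$ and an $R>0$ such that the functions*

$$
h_j=\tfrac12\operatorname{dist}(x+Q_\theta B^+,O_j)^2-R
$$

*form a barrier family with no dead pose and conservatism at most $\delta$. If $J=2$, there is also a continuous feedback with $|k|\le1$ that is $v$-safe for some $v>0$ and has a noise-free trajectory crossing the gap within $C$.*

*Proof.* Decrease $\delta$ so that $G_{ij}>D+2\delta$ for all $i\neq j$. Choose a compact strictly convex $B^+$ with

$$
B\subset\operatorname{int}B^+,\qquad B^+\subset\operatorname{int}\big(B+\tfrac{\delta}{4}\mathbb D\big).
$$

Exactly one point of $B^+$ maximizes $z_2$, and exactly one minimizes it. After a small translation along the first axis, both have $z_1\neq0$, and the inclusions persist. Set $R=\delta^2/32$.

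Let $\Delta_j$ and $r_j$ be the distances to $O_j$ from the true body and the enlarged body. Then $\Delta_j-\delta/4\le r_j\le\Delta_j$, and $h_j\ge0$ exactly when $r_j\ge\delta/4$. So the $h_j$ form a barrier family of conservatism at most $\delta$.

For $i\neq j$ we have $\Delta_i+\Delta_j\ge G_{ij}-D>2\delta$. The sets $\{r_j\le\delta/2\}$ are therefore disjoint, and at most one function is active at any pose. By (5), $L_gh_j=0$ with $r_j>0$ would force $n=(0,\pm1)$ and $z_1=0$. This was excluded, so no pose is dead.

For the feedback, take a continuous $\psi:\mathbb R\to[0,1]$ that is supported in $(\delta/8,\delta/2)$ and equals $1$ near $\delta/4$. Define

$$
k=\sum_j\psi(r_j)\frac{(L_gh_j)^\top}{|L_gh_j|}+\Big(1-\sum_j\psi(r_j)\Big)\begin{bmatrix}1\\0\end{bmatrix},
$$

where terms with $\psi(r_j)=0$ are omitted. On a compact band around $\{h_j=0\}$, the quantity $L_gh_j\,k=|L_gh_j|$ has a positive lower bound. For small $v$, uniform continuity gives $\dot h_j>0$ a.e. while a $v$-trajectory is in this band. Hence no $v$-trajectory leaves $C$.

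Finally, consider the path of Note 1 with heading along the strip. Its clearance exceeds $\delta$, so $k=(1,0)^\top$ on it. It is therefore a noise-free trajectory. ∎

For two obstacles, Theorems 1 and 3 solve Problem 1: **the gap can be kept open without dead poses if and only if $G>D$.** The next result identifies the optimal worst-case conservatism.

**Corollary 2.** *Under Assumption 1, let $B$ be centrally symmetric. For every set of obstacles and every $\delta>(D-W)/2$, some barrier family without dead poses has conservatism at most $\delta$. For two obstacles at distance $D$, every barrier family without dead poses has conservatism at least $(D-W)/2$.*

*Proof.* For the lower bound we may assume $D>W$. Note 1 gives a narrow path with clearance at least $(D-W)/2$. By Theorem 1, some pose on it lies outside $C$.

The upper bound uses the bounding disc and the usual offset point [16]. Let $z^0$ be the center of $B$. By symmetry,

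$$
z^0+\tfrac W2\mathbb D\subset B\subset z^0+\tfrac D2\mathbb D .
$$

Choose $\tau>0$ with $(D-W)/2+5\tau\le\delta$, and a point $z$ with $|z-z^0|<\tau$ and $z_1\ne0$. Let $H:\mathbb R^2\to\mathbb R$ be smooth with $|H-\operatorname{dist}(\cdot,O)|<\tau$. By Sard's theorem, it has a regular value $c_0\in(D/2+2\tau,D/2+3\tau)$. Put $h=H(x+Q_\theta z)-c_0$.

If $h\ge0$, the body's center is farther than $D/2$ from $O$, so there is no collision. If $h<0$, the center is within $D/2+5\tau$ of $O$, so $\Delta\le\delta$. On $\{h=0\}$ we have

$$
L_gh=\nabla H^\top Q_\theta\begin{bmatrix}1&-z_2\\0&z_1\end{bmatrix}\neq0,
$$

so no pose is dead. ∎

### E. Crossing Narrow Gaps with One Extra Parameter

The formulation of [1] allows the ego set to depend on parameters other than the pose. One such parameter removes the obstruction. Add an internal angle $\beta\in S^1$ with $\dot\beta=u_3$. Following the transverse function approach [14], [15], define a virtual pose

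$$
\zeta(\lambda,\beta)=\Big(x+Q_\theta\begin{bmatrix}b_1\\ b_2\end{bmatrix},\ \theta+a\cos\beta\Big),\qquad b_1=a\sin\beta,\quad b_2=\frac{a^2}{4}\sin2\beta . \tag{6}
$$

The ego set is, in effect, a slightly enlarged body placed at $\zeta$.

**Theorem 4.** *Under Assumption 1, let $0<v\le1/15$, $a=15v$ and $\delta=31(1+D)v$. Suppose that the controller knows the drift, that $|d|\le v$, and that the physical inputs are limited to $|u_1|,|u_2|\le1$. There is a smooth $h:M\times S^1\to\mathbb R$ such that, for every $\alpha$ as in (2):*

*(a) If $h\ge0$ there is no collision, and if $h<0$ then $\Delta(\lambda)<\delta$.*

*(b) The constraint $\dot h\ge-\alpha(h)$ is feasible on a neighborhood of $\{h\ge0\}$.*

*(c) If $J=2$ and $G\ge W+\delta$, the robot can be driven across the gap with $h>0$ and the constraint satisfied, for every such drift.*

*Proof.* We first show that $\zeta=(y,\varphi)$ is fully actuated. Let $s\in\mathbb R^3$ be the contribution of the inputs to $(Q_\theta^\top\dot y,\dot\varphi)$. Differentiating (6) gives

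$$
s_1=u_1-b_2u_2+a\cos\beta\,u_3,\qquad s_2=b_1u_2+\tfrac{a^2}{2}\cos2\beta\,u_3,\qquad s_3=u_2-b_1u_3 .
$$

Thus $s_2-b_1s_3=a^2u_3/2$. Any prescribed $s$ determines $u_3$, then $u_2$, then $u_1$. Since $a\le1$,

$$
|u_3|\le3|s|/a^2,\qquad |u_2|\le4|s|/a,\qquad |u_1|\le5|s|/a .
$$

We have $b_1^2+b_2^2\le a^2$, so the drift contributes at most $2v$ to $|\dot\zeta|$. Every velocity with $|\dot\zeta|\le v$ can therefore be produced with $|s|\le3v$, and hence with $|u_1|,|u_2|\le1$.

Moving the body from $\lambda$ to $\zeta$ displaces each of its points by at most $b=a(1+D)$. Hence $|\Delta(\zeta)-\Delta(\lambda)|\le b$. Put $\tau=(1+D)v/7$, so that $2b+6\tau<\delta$. Choose a smooth $H:M\to\mathbb R$ with $|H-\Delta|<\tau$ and a regular value $c_0\in(b+\tau,b+2\tau)$. Set $h=H(\zeta)-c_0$.

If $h\ge0$, then $\Delta(\zeta)>b$, so $\Delta(\lambda)>0$. If $h<0$, then $\Delta(\lambda)<2b+3\tau<\delta$. This proves (a).

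On $\{h\ge0\}$, the choice $\dot\zeta=0$ is feasible. Near the compact set $\{h=0\}$, the norm $|\nabla H|$ is bounded away from zero, and $\dot\zeta=v\nabla H/|\nabla H|$ is feasible. This proves (b).

For (c), move $\zeta$ along a long path as in Note 1, with $w=W$. On this path $\Delta(\zeta)\ge\delta/2>b+3\tau$, so $h$ has a positive minimum. The constraint holds if $\zeta$ moves slowly enough. The true position stays within $a$ of $y$, and hence inside the strip, so it also crosses the gap. ∎

## IV. Example

Take the rectangle $B=[-1,1]\times[-\frac12,\frac12]$, for which $W=1$ and $D=\sqrt5$. Let the obstacles be $[-3,3]\times[\frac G2,\frac G2+1]$ and its reflection in the first axis.

When $G=2.2$, the robot can drive straight through with $0.6$ to spare on each side. Even so, every barrier family that admits this path has a dead pose. Every locally bounded memoryless feedback that follows it fails to be $v$-safe, for every $v>0$. With the extra angle, Theorem 4 handles all $G\ge1+101v$, provided $v\le1/15$.

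The last margin has the right order.

**Proposition 1.** *In this example, let $d\equiv(0,v,0)$ with $v>0$. If any input signal with $|u_1|\le1$ takes the robot across the gap, then $G>1+v/2$.*

*Proof.* Write $G=1+s$. A crossing path must meet the segment $\{0\}\times[-\frac G2,\frac G2]$, since otherwise its two winding numbers agree. Consider the time interval ending at such a moment and starting at the last earlier time with $|x_1|=1$. Since $|\dot x_1|\le1$, it has length at least $1$.

Throughout this interval the body lies between the walls, so

$$
|x_2|+|\sin\theta|+\tfrac12|\cos\theta|<\tfrac12(1+s).
$$

As $|\cos\theta|\ge1-|\sin\theta|$, this gives $|x_2|<s/2$ and $|\sin\theta|<s$. Hence $\dot x_2>v-s$. If $s\ge v$ we are done. Otherwise $x_2$ increases by more than $v-s$ within a range of length $s$, so $s>v/2$. ∎

## V. Conclusion

For a kinematic unicycle whose safe set includes all far poses, smooth barrier functions of the pose can keep the gap between two convex obstacles open without dead poses exactly when it exceeds the body's diameter. Tighter overapproximations or more constraints do not change this threshold. For centrally symmetric bodies, they do not improve on the bounding disc in the worst case. With known drift, one internal angle lowers the threshold to the width plus a term linear in the drift bound.

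The lower bounds do not cover controllers with a clock, an internal state or a fixed sampling period. Nor do they cover safe sets confined to a tube around a prescribed route. Whether a similar threshold holds for barrier functions that depend on velocity states remains open.

## VI. Appendix

**Proof of Lemma 1.** Let $p\in C\cap\{|x|\le\rho\}$. Gordan's theorem gives $u_p$ with $|u_p|\le1$ and $L_gh_i(p)u_p>0$ for all active $i$. So there are $c_p>0$ and a bounded open neighborhood $V_p$ on which every index satisfies either $L_gh_i\,u_p>c_p$ or $h_i>c_p$.

Take a finite subcover. Let $c$ be the least of its constants, and let $\Lambda>0$ bound all $|\nabla h_i|$ on its union. Put $v=\min\{1,c/(2\Lambda)\}$ and $\gamma=2\Lambda/c$. Use the input $u_p$ on $V_p\cap\{\min_ih_i>-c/(2\gamma)\}$.

For an index of the first kind, the left side of (2) exceeds $c/2>-\gamma h_i$. For an index of the second kind, it is at least $-2\Lambda=-\gamma c>-\gamma h_i$. ∎

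**Proof of Lemma 2.** For $p\in\partial\Omega$, take $u_p$ and $r_p$ from Definition 4. Choose $0<s_p\le r_p$ such that $|g(\lambda)u_p-g(p)u_p|<r_p$ whenever $|\lambda-p|<s_p$. Cover the compact set $\partial\Omega$ by finitely many open balls with centers $p$ and radii $s_p/3$. Choose $\sigma>0$ smaller than $1$, than $\operatorname{dist}(\Gamma,Z)$, and than all these radii.

Let $\phi\ge0$ be smooth, with integral one, and positive exactly on the open $\sigma$-ball about the origin. Define $f=\phi*\mathbf 1_Z$. It is smooth, has compact support, takes values in $[0,1]$, and vanishes on $\Gamma$.

The function $f$ is positive on $Z$. This is clear at interior points. For $p\in\partial\Omega$ and small $t>0$, all points $p-t\xi$ with $|\xi-g(p)u_p|<r_p$ lie in $Z$, since otherwise (3) would give $p\in\Omega$. These points form an open set near $p$, so $f(p)>0$. By Sard's theorem, there is a regular value $c_0$ with $0<c_0<\min_Zf$.

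Suppose that $f(\lambda)=c_0$. Since $0<c_0<1$, the $\sigma$-ball about $\lambda$ meets both $\Omega$ and $Z$, and hence meets $\partial\Omega$. It therefore lies within distance $s_p$ of one of the chosen centers $p$. By (3),

$$
\mathbf 1_Z(\lambda'+t\xi)\le\mathbf 1_Z(\lambda')
$$

for all $\lambda'$ in this ball, all $|\xi-g(p)u_p|<r_p$, and $0<t<r_p$. Integrating against $\phi$ and letting $t\to0$ gives $\nabla f(\lambda)^\top\xi\le0$ on an open ball of vectors $\xi$. Since $\nabla f(\lambda)\ne0$, the inequality is strict there. That ball contains $g(\lambda)u_p$, so $L_gf(\lambda)\neq0$.

Let $g_1,g_2$ be the columns of $g$. The vector field

$$
(\nabla f^\top g_2)\,g_1-(\nabla f^\top g_1)\,g_2
$$

is tangent to $f^{-1}(c_0)$ and has no zero on it. Each component of this level set is a closed orientable surface. By the Poincaré–Hopf theorem its Euler characteristic is zero, so it is a torus. ∎

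**Proof of Lemma 3.** Homology is taken with rational coefficients.

*Step 1: linking numbers.* Embed $M$ in $S^3\subset\mathbb C^2$ by

$$
(x,\theta)\mapsto(x,e^{i\theta})/\sqrt{1+|x|^2}.
$$

The complement of the image is a circle $U$, which is approached as $|x|\to\infty$.

For $a\in\mathbb R^2$, let $F_a=\{a\}\times S^1$, oriented by $\theta$. The product of a ray from $a$ with $S^1$, together with its single limit point on $U$, is a disc bounded by $F_a$. A closed curve in $M\setminus F_a$ meets this disc where its plane projection meets the ray. Therefore, with a fixed orientation of $S^3$,

$$
\operatorname{lk}(\gamma,F_a)=\text{the winding number about }a\text{ of the plane projection of }\gamma. \tag{7}
$$

*Step 2: a vanishing statement.* Let $A\subset X$ be compact and connected, and suppose that it contains some $F_a$. Let $\ell$ be a 1-cycle in $A$ along which the net change of $\theta$ is zero. We claim that

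$$
\operatorname{lk}(\ell,\gamma)=0\quad\text{for every closed curve }\gamma\text{ in }\Omega. \tag{8}
$$

Join $\gamma$ within $\Omega$ to a far pose, and continue radially to infinity. This gives a closed, connected, unbounded set $\Gamma\subset\Omega$ containing $\gamma$. Apply Lemma 2.

A path in $M$ from $A$ to $\Gamma$ that is transverse to $f^{-1}(c_0)$ crosses this level set an odd number of times. It therefore crosses one of its tori, $T$, an odd number of times. By the Jordan–Brouwer theorem, $T$ divides $S^3$ into two compact regions $P$ and $P'$ with common boundary $T$. The sets $A$ and $\Gamma\cup U$ are connected and miss $T$, so they lie on opposite sides. Say $A\subset P$. Then $P\subset M$, and $P$ is disjoint from $\gamma$.

The Mayer–Vietoris sequence and Alexander duality [17] give, respectively,

$$
H_1(P)\oplus H_1(P')\cong H_1(T)=\mathbb Q^2,\qquad H_1(P')\cong H^1(P).
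$$

Hence $H_1(P)$ is one-dimensional. The map $H_1(P)\to H_1(M)=\mathbb Q$ records the net number of turns of $\theta$. It is nonzero on $F_a$, so it is injective. Thus $\ell$ is null-homologous in $P$, and hence in $S^3\setminus\gamma$. This proves (8).

*Step 3: bridges.* Since $0\in B$, we have $F_a\subset X$ for every $a\in O$. Let $a,b\in O$ with $|a-b|\le D$. The convex body $B$ contains a segment of length $D$, so at some pose $(x,\theta)$ the robot covers both points.

For $x'\in[a,x]$, the vector $a-x'$ lies in $[0,a-x]\subset Q_\theta B$. So the robot at $(x',\theta)$ still covers $a$. The same holds for $b$. The *bridge*

$$
([a,x]\cup[x,b])\times\{\theta\}
$$

therefore lies in $X$ and joins $F_a$ to $F_b$.

*Step 4: gaps.* Suppose $G_{ij}\le D$, and choose $a\in O_i$ and $b\in O_j$ with $|a-b|\le D$. Let $A$ be the union of $F_a$, $F_b$ and their bridge, and let $\ell=F_a-F_b$. Any path in $\Omega$ with far ends can be closed through far poses to a curve $\gamma\subset\Omega$. By (7) and (8), its winding numbers about $a$ and $b$ agree. So it does not cross this gap.

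*Step 5: fenced points.* Suppose that $c$ is fenced and $F_c\subset\Omega$. Let $r_B=\max_{z\in B}|z|$. The rotations of $B$ fill the disc $r_B\mathbb D$, so $\operatorname{dist}(c,O)>r_B$.

Replace each edge $[a,b]$ of the fencing polygon by the projection $[a,x]\cup[x,b]$ of a bridge. Both $x$ and the midpoint of $[a,b]$ are within $r_B$ of $a$ and of $b$. Splitting the triangle $axb$ at that midpoint shows that all its points are within $r_B$ of $O$. The triangle thus misses $c$, and the replacement preserves the nonzero winding number about $c$.

Let $A$ be the union of these bridges and the circles $F_a$ over the vertices. Join consecutive bridges within those circles, and add full turns to make the net change of $\theta$ zero. By (7), the resulting loop $\ell\subset A$ has $\operatorname{lk}(\ell,F_c)\neq0$. This contradicts (8) with $\gamma=F_c$. ∎

## References

[1] J. Usevitch and J. Sahleen, "Safety for time-varying parameterized sets using control barrier function methods," arXiv:2503.12003, 2025.

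[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *Proc. European Control Conf.*, 2019.

[3] A. Thirugnanam, J. Zeng, and K. Sreenath, "Duality-based convex optimization for real-time obstacle avoidance between polytopes with control barrier functions," arXiv:2107.08360, 2021.

[4] A. Escande, S. Miossec, M. Benallegue, and A. Kheddar, "A strictly convex hull for computing proximity distances with continuous gradients," *IEEE Trans. Robotics*, vol. 30, no. 3, 2014.

[5] A. Thirugnanam, J. Zeng, and K. Sreenath, "Control barrier functions for collision avoidance between strongly convex regions," arXiv:2306.13259, 2023.

[6] S. Wu, Y. Fang, N. Sun, B. Lu, X. Liang, and Y. Zhao, "Optimization-free smooth control barrier function for polygonal collision avoidance," arXiv:2502.16293, 2025.

[7] Y.-H. Chen, S. Liu, W. Xiao, C. Belta, and M. Otte, "Exact signed-distance control barrier functions via Minkowski operations for safe navigation among polytopes," arXiv:2608.02886, 2026.

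[8] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[9] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[10] S. Singh, A. Tiwari, A. Singh, and K. Fujisawa, "Safe unicycle navigation among multiple obstacles under bounded disturbances: A learning-augmented CLF-CBF approach (extended version)," arXiv:2610.17916, 2026.

[11] H. Geiges, *An Introduction to Contact Topology*. Cambridge Univ. Press, 2008.

[12] Y. S. Ledyaev and E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Analysis*, vol. 37, 1999.

[13] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," in *Proc. American Control Conf.*, 2006.

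[14] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: The transverse function approach," *IEEE Trans. Automatic Control*, vol. 48, no. 9, 2003.

[15] D. Pazderski, "Application of transverse functions to control differentially driven wheeled robots using velocity fields," *Bull. Polish Acad. Sci. Tech. Sci.*, vol. 64, no. 4, 2016.

[16] B. Siciliano, L. Sciavicco, L. Villani, and G. Oriolo, *Robotics: Modelling, Planning and Control*. Springer, 2009.

[17] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.
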